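# EXACT CONVERGENCE OF SIMULATED ANNEALING IN FINITE TIME WITH APPLICATION TO CLIENT-SERVER ASSIGNMENT

Claude

*Autonomous unpublished manuscript*

## Abstract

The adiabatic time of simulated annealing is the number of steps needed, from the worst initial state, to come within $\epsilon$ of the Gibbs distribution at a prescribed final temperature. We ask whether it must diverge as $\epsilon\to0$ when the temperatures are chosen optimally. It need not. For single-flip Metropolis dynamics on the hypercube and almost every cost function, some finite deterministic sequence of temperatures produces exactly the Gibbs distribution from every initial state. This is the assignment algorithm with two servers. The statement becomes false if reheating is forbidden, and also if there are three or more servers.

*Keywords:* Simulated annealing, adiabatic time, exact sampling, ergodic coefficient, matrix semigroups.

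## 1. Introduction

Simulated annealing (SA) [1] runs a Metropolis chain whose temperature changes from step to step. The classical theory, for example [2], lets the temperature tend to zero. Duong-Ba, Nguyen and Bose [3] stop at a prescribed positive temperature. They bound the resulting *adiabatic time* and apply their bounds to the assignment of users to servers. These bounds grow at least like $1/\epsilon$ for error $\epsilon$; see [4, 5] for related adiabatic estimates. Simply waiting at the final temperature takes $O(\log(1/\epsilon))$ steps. If the temperatures are chosen as well as possible, does the adiabatic time have to diverge at all?

At a fixed temperature it does, unless the chain produces independent samples [6]. Work on the Mpemba effect [7, 8, 9] uses temperature changes to cancel the slowest modes of a known initial distribution, which improves the exponential rate. Coupling from the past [10] is exact, but its running time is random. Finite products of local stochastic matrices can be exact, as in finite-time consensus [11] and perfect shuffling [12]. There, individual transition probabilities are chosen freely. SA has only one control, the temperature, and it changes all uphill probabilities together.

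In this paper we show that this one control can be enough. Take the algorithm of [3] with $M\ge3$ users and $N$ servers, and allow an arbitrary cost function on the assignments.

1. For $N=2$ and almost every cost function, a finite schedule has error exactly zero from every initial state (Theorem 4.1).
2. For $N=2$, schedules that never reheat need $\Theta(\log(1/\epsilon))$ steps on a nonempty open set of cost functions (Theorem 4.2).
3. For $N\ge3$, even the best schedules need $\Theta(\log(1/\epsilon))$ steps on a nonempty open set of cost functions (Theorem 4.3).

The first result is an existence theorem and does not give a fast sampler. We show that, for almost every cost function, an exact schedule of positive finite temperatures has at least $2^{M-1}$ steps.

The proof uses the negative eigenvalues that a non-lazy chain has at high temperature. If no product of transition matrices had rank one, a certain minor could never change sign. The disappearance of the negative eigenvalues under cooling forces it to. The idea of looking for obstructions in exterior powers comes from work on domination and invariant cones for invertible matrices [13, 14, 15]. Here singular matrices are essential.

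Section 2 fixes notation and recalls standard facts. Section 3 proves exactness for a general class of proposal chains. Section 4 treats client-server assignment. Section 5 solves the instance simulated in [3], and Section 6 concludes.

## 2. Preliminaries

### 2.1. Simulated annealing algorithm

Let $\Omega$ have $n\ge2$ states, let $F:\Omega\to\mathbb R$ be a cost function, and let $Q$ be a symmetric irreducible stochastic matrix. Distinct states $x,y$ are *neighbors* if $Q(x,y)>0$. At inverse temperature $\beta\in[0,\infty)$ the transition matrix is given by
$$P_\beta(x,y)=Q(x,y)\,e^{-\beta(F(y)-F(x))_+}\qquad(x\ne y),$$
with stationary distribution $\pi_\beta\propto e^{-\beta F}$. The limit $P_\infty$ rejects all uphill moves. We fix a final inverse temperature $\beta_f\in(0,\infty)$ and write $\pi=\pi_{\beta_f}$. "Almost every $F$" refers to Lebesgue measure on $\mathbb R^\Omega$.

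**Definition 2.1.** (Schedule.) *A schedule is a finite sequence $\beta_1,\dots,\beta_K\in[0,\infty]$. Its matrix is $W=P_{\beta_1}\cdots P_{\beta_K}$. It is a cooling schedule if $\beta_1\le\dots\le\beta_K$. It is exact if $\nu W=\pi$ for every distribution $\nu$.*

**Definition 2.2.** (Optimal adiabatic time.) *$K_{\rm opt}(\epsilon)$ is the least length of a schedule that ends at $\beta_f$ and satisfies $\max_\nu\|\nu W-\pi\|_{TV}\le\epsilon$. Restricting to cooling schedules defines $K_{\rm cool}(\epsilon)$.*

An exact schedule stays exact if we put arbitrary steps before it, or steps at $\beta_f$ after it. In particular, its initial temperature can be prescribed, and its existence makes $K_{\rm opt}$ bounded.

### 2.2. Markov chain properties

Matrices act on row vectors from the right. Let $V$ be the space of row vectors with sum zero, and let $\delta_x$ be the point mass at $x$.

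**Observation 2.1.** [16] The ergodic coefficient $\tau(W)=\max_{x,y}\|\delta_xW-\delta_yW\|_{TV}$ is the $\ell^1$ operator norm of $W$ on $V$. By the triangle inequality, $\max_\nu\|\nu W-\pi\|_{TV}\ge\tau(W)/2$.

**Observation 2.2.** (Invariant cone.) Let $V=V'\oplus V''$ carry a norm of the form $|\mu|=\max(|\mu'|,|\mu''|)$. Let $D$ preserve both summands, with $|\mu'D|\ge a|\mu'|$ and $|\mu''D|\le a'|\mu''|$, where $0\le a'\le a$. If $\|P-D\|\le(a-a')/2$, then $P$ preserves the cone $\{|\mu''|\le|\mu'|\}$, and $|\mu P|\ge\frac a2|\mu|$ on this cone.

Indeed, for $\mu$ in the cone, the first component of $\mu P$ has norm at least $\frac{a+a'}2|\mu|$, and the second has norm at most this.

### 2.3. Algebraic facts

**(F1)** If $S$ is a nonempty semialgebraic set, then $\dim(\overline S\setminus S)<\dim S$. Projections do not increase dimension, and finite-to-one projections preserve it [17, §2.8]. Hence a semialgebraic function with finitely many values on a set $Z$ is locally constant outside a subset of dimension less than $\dim Z$.

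**(F2)** Exponentials of distinct linear forms are linearly independent over the polynomials. A nonzero real exponential sum in one variable has finitely many real zeros. Hence, if the values of $F$ are linearly independent over $\mathbb Q$, a nonzero Laurent polynomial in $w\in(0,\infty)^\Omega$ vanishes at $w=e^{-\beta F}$ for only finitely many $\beta$.

**(F3)** The exterior power $\Lambda^r\mathbb R^d$ is irreducible under $\mathfrak{gl}_d(\mathbb R)$ for $1\le r\le d$ [18].

## 3. Analysis Framework for Exact Annealing

Throughout this section, **$Q$ has zero diagonal and its graph has no triangles.** We first erase the initial state (Theorem 3.1) and then steer the resulting distribution to $\pi$ (Theorem 3.2).

Suppose that neighbors have different costs, and let $m$ be the number of local maxima of $F$. Number the states $1,\dots,n$ so that the local maxima come last and, of two neighbors, the more costly has the larger number. There are finitely many numberings, so we fix one and treat the cost functions compatible with it.

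The matrix $P_\infty$ is triangular, with diagonal entries $h_x=\sum_{y>x}Q(x,y)$. These vanish precisely at the local maxima. Put $H=\{h_1,\dots,h_n\}$. For **every** $w\in(0,\infty)^n$ define
$$P(w)=P_\infty+\sum_{x<y}Q(x,y)\frac{w_y}{w_x}J_{xy},\qquad \mu J_{xy}=\mu_x(\delta_y-\delta_x).\tag{3.1}$$
Then $P_\beta=P(e^{-\beta F})$, although a general $P(w)$ need not be stochastic.

The matrix $A(w,\lambda)=\operatorname{diag}(w)(\lambda I-P(w))$ is symmetric. Its quadratic form is
$$\sum_yw_yq_y(f),\qquad q_y(f)=\sum_{x<y}Q(x,y)(f_x-f_y)^2-(1-\lambda)f_y^2.\tag{3.2}$$
Thus $P(w)$ is diagonalizable, its eigenvalues are real and at most $1$, and the eigenvalue $1$ is simple. Its right eigenspace is $E_\lambda=\ker A(w,\lambda)$. The corresponding left eigenvectors are $(w_xf_x)_x$ with $f\in E_\lambda$.

Let $V_0\subset V$ consist of the vectors $\mu$ that are supported on the local maxima and satisfy $\mu Q=0$. It is annihilated by $P_\infty$ and by every $P(w)$. A bar will denote the induced map on
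$$\bar V=V/V_0,\qquad d=\dim\bar V.$$
No two local maxima are neighbors and $Q$ is doubly stochastic, so $m\le n/2$. Since $\dim V_0\le m-1$, we have $d\ge n/2$.

**Proposition 3.1.** *The Laurent polynomial $\det\bar P(w)$ depends on $w_1$. In particular, it is nonzero.*

*Proof.* Let $\ell(x)$ be the length of a longest increasing path from $x$. Put $w_1=u\eta^{\ell(1)}$ and $w_x=\eta^{\ell(x)}$ for $x>1$, and let $\eta\to0$. If $x$ is not a local maximum, then
$$D_x:=\sum_{y>x}Q(x,y)\,w_y/w_x\longrightarrow\infty.\tag{3.3}$$
Divide each such row of $tI-P(w)$ by $D_x$. The resulting matrix tends to
$$\begin{pmatrix}I-U&-U'\\-B&tI\end{pmatrix}.$$
Here the second block is indexed by the local maxima, $B$ is a block of $Q$, and $U$ is strictly upper triangular.

Let $s_x$ be the probability that $Q$ moves $x$ to a local maximum. If $s_x>0$, then row $x$ of $U$ vanishes and $U'(x,y)=Q(x,y)/s_x$. Hence $BU=0$, and the limiting determinant is $\det(tI-R)$, where
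$$R(y,y')=\sum_{x:\,s_x>0}Q(y,x)Q(x,y')/s_x.$$
The matrix $R$ is positive semidefinite with kernel $V_0$.

With $k=\dim V_0$, we have $\det(tI-P(w))=(t-1)t^k\det(tI-\bar P(w))$. Comparing coefficients of $t^k$ shows that $\det\bar P(w)/\prod D_x$ has a nonzero limit independent of $u$. But $\prod D_x$ is proportional to $1/u$. ∎

**Proposition 3.2.** *Suppose that the values of $F$ are linearly independent over $\mathbb Q$, and let $1\le r\le d$. Then the maps $\Lambda^r\bar P_\beta$, $0<\beta<\infty$, have no common invariant subspace other than $0$ and $\Lambda^r\bar V$.*

*Proof.* **Step 1: the maps $\bar P(w)$ act irreducibly on $\bar V$.** Let $V_0\subsetneq U\subset V$ be invariant under all $P(w)$. The monomials in (3.1) are distinct, so $U$ is invariant under $P_\infty$ and under $J_{xy}$ for every edge $x<y$. Call such an edge *good* if some $\mu\in U$ has $\mu_x\ne0$.

There is a good edge. Otherwise every $\mu\in U$ is supported on the local maxima. Then $\mu Q=\mu P_\infty\in U$ also vanishes on the local maxima, so it is zero, and $U=V_0$.

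If $x<y$ is good, then $\delta_y-\delta_x\in U$, so all edges going up from $x$ or $y$ are good. If $z\notin\{x,y\}$ is a lower neighbor of $x$ or $y$, it is a neighbor of only one of them. Hence $(\delta_y-\delta_x)P_\infty$ is nonzero at $z$. Thus every edge meeting a good edge is good. By connectedness all edges are good, and $U=V$.

**Step 2: passage to a Lie algebra.** Let $Y$ be invariant under all $\Lambda^r\bar P_\beta$. By (F2) it is invariant under all $\Lambda^r\bar P(w)$. Let $G\subset GL(\bar V)$ be its stabilizer, with Lie algebra $\mathfrak g$.

By Proposition 3.1, choose $w$ where $\det\bar P$ and its $w_1$-derivative are both nonzero, and write $P=\bar P(w)$. By (3.1), $\partial\bar P/\partial w_1=ev$, where $e$ is the functional $\mu\mapsto\mu_1$ and $v$ is a vector with $v_1\ne0$. So $\mathfrak g$ contains the rank-one maps $evP^{-1}$ and $P^{-1}ev$. Their trace is $\partial\log|\det\bar P|/\partial w_1\ne0$.

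Let $S$ be the smallest $\mathfrak g$-invariant subspace containing $v$. It contains $v(evP^{-1})=v_1vP^{-1}$, so $v\in SP$. Since $P$ normalizes $\mathfrak g$, the space $SP$ is also $\mathfrak g$-invariant. Thus $S\subset SP$, and so $S=SP$.

The space $S$ is also invariant under the identity component of $G$, which contains $P^{-1}\bar P(w')$ for $w'$ near $w$. Therefore $S$ is invariant under $\bar P(w')$ for these $w'$, and hence for all $w'$. Step 1 gives $S=\bar V$.

The same argument in the dual space, using $(P^{-1}ev)e=v_1P^{-1}e$, shows that $e$ generates the dual under $\mathfrak g$. So a nonzero $\mathfrak g$-invariant subspace $S'\subset\bar V$ is not annihilated by $e$. Applying $evP^{-1}$ gives $v\in S'P$, whence $S'=\bar V$. Thus $\mathfrak g$ is irreducible on $\bar V$.

**Step 3: $\mathfrak g=\mathfrak{gl}(\bar V)$.** This step is classical. In a suitable basis, a multiple of $evP^{-1}$ is $\operatorname{diag}(1,0,\dots,0)$. The commutator with this element splits $\mathfrak g$ into a block-diagonal part and two spaces
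$$\left\{\begin{pmatrix}0&a\\0&0\end{pmatrix}:a\in\mathcal A\right\},\qquad\left\{\begin{pmatrix}0&0\\b&0\end{pmatrix}:b\in\mathcal B\right\}.$$
The block-diagonal part normalizes both. It follows that $\mathbb R\oplus\mathcal A$ and $0\oplus\mathcal B^\perp$ are $\mathfrak g$-invariant, so $\mathcal A=\mathcal B=\mathbb R^{d-1}$. These matrices, together with $\operatorname{diag}(1,0,\dots,0)$, generate $\mathfrak{gl}_d$. Now apply (F3). ∎

We next bound the sets on which eigenvalues coincide.

**Proposition 3.3.**

(a) *Some nonzero Laurent polynomial vanishes at every $w$ for which $P(w)$ has an eigenvalue $-\lambda<0$ with $\lambda\in\operatorname{spec}P(w)\cup H$.*

(b) *The set of $w$ for which $P(w)$ has a multiple eigenvalue outside $H$ has dimension at most $n-1$.*

(c) *The set of $w$ for which $\lambda$ and $-\lambda$ are both multiple eigenvalues, for some $\lambda>0$, has dimension at most $n-2$.*

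(d) *The set of $w$ with $\dim\ker\bar P(w)\ge2$ has dimension at most $n-2$.*

*Proof.* (a) Write
$$\det(tI-P(w))\det(tI-P_\infty)=t^k\chi(t),$$
where $\chi$ is monic, its coefficients are Laurent polynomials, and $\chi(0)\not\equiv0$. It suffices to show that the resultant of $\chi(t)$ and $\chi(-t)$ is nonzero.

Otherwise, by Gauss's lemma, they have a common monic factor $g$ of positive degree with Laurent polynomial coefficients. For every $w$, the roots of $g$ lie in $[-1,1]$. Its coefficients are therefore bounded on $(0,\infty)^n$, and so they are constant. A root $\lambda$ of $g$ is nonzero, and $\chi(\pm\lambda)\equiv0$. Taking $w=e^{-\beta F}$ and $\beta\to\infty$ gives $\pm\lambda\in H\subset[0,1]$, a contradiction.

For the other parts we use one perturbation. Suppose that all vectors in $E_\lambda$ vanish at $1,\dots,y-1$, and replace $w_y$ by $w_y+t$, with $t\ne0$ small. The multiplicity of a fixed number as an eigenvalue cannot increase. Moreover:

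- Vectors $f\in E_\lambda$ with $f_y=0$ remain in $E_\lambda$, by (3.2). So its dimension drops by at most one.
- On $E_\lambda$ we have $q_y(f)=(\lambda-h_y)f_y^2$. If this form is nonzero, the dimension does drop, because the Schur complement of $A$ on $E_\lambda$ is $tq_y+O(t^2)\ne0$.

In each part we exhibit a set $Z$ and a multiplicity function on it. At every point to be excluded, the perturbation stays in $Z$ and lowers this function. Then (F1) gives the result.

(b) Take $Z=\{(w,\lambda):\lambda\in\operatorname{spec}P(w)\setminus H\}$, of dimension at most $n$, and the function $\dim E_\lambda$. At a multiple eigenvalue, let $y$ be the first state in the support of $E_\lambda$.

(c) Take for $Z$ the pairs $(w,\lambda)$ described in (a), so that $\dim Z\le n-1$. Use the function $\dim E_\lambda+\dim E_{-\lambda}$, and suppose that both terms are at least two. If $\lambda\in H$, let $y$ be the first state in the support of $E_{-\lambda}$. Otherwise use the support of $E_\lambda+E_{-\lambda}$. In both cases $-\lambda\notin H$.

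(d) Take $Z=\{\det\bar P(w)=0\}$, of dimension at most $n-1$, and the function $\dim E_0=\dim V_0+\dim\ker\bar P(w)$. On $Z$, the first state $y$ in the support of $E_0$ is not a local maximum, since otherwise all left null vectors would lie in $V_0$. Hence $h_y\ne0$. ∎

**Theorem 3.1.** (Loss of memory in finite time.) *Let $1=\theta_1>\theta_2\ge\dots\ge\theta_n$ be the eigenvalues of $Q$. Assume that*
$$\theta_2+\theta_n<0,\tag{3.4}$$
*as holds for every bipartite graph. Then, for almost every $F$:*

(i) *Some schedule has $\tau(W)=0$.*

(ii) *If $Q$ has more than $m$ negative eigenvalues, this schedule can be chosen in $(0,\infty)$.*

(iii) *Every schedule in $(0,\infty)$ with $\tau(W)=0$ has length at least $n/2$.*

*Proof.* The cost functions whose curve $\{e^{-\beta F}:0<\beta<\infty\}$ meets a set $Z$ form a smooth image of $(0,\infty)\times Z$. So for almost every $F$ this curve avoids the sets in Proposition 3.3(c) and (d). We also assume that the values of $F$ are linearly independent over $\mathbb Q$.

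Each factor with $0<\beta<\infty$ then lowers the rank on $\bar V$ by at most one. Since $d\ge n/2$, this proves (iii). A similar rank count appears in [12].

Let $\mathcal I=(0,\infty]$ for (i), and $\mathcal I=(0,\infty)$ for (ii). Let $r$ be the least rank of $\bar W$ over schedules in $\mathcal I$, attained at $W_0$. If $r=0$, then $VW_0\subset V_0$, and one more step gives $\tau=0$. Suppose that $r\ge1$.

**Step 1: a sign depending only on length.** The map $\Lambda^r\bar W_0$ has rank one. Write it as $ba$, with $b$ a column and $a$ a row. For every schedule $W$ in $\mathcal I$, the rank of $\bar W_0\bar W\bar W_0$ is $r$. Hence
$$\phi(W):=a(\Lambda^r\bar W)b\ne0.$$
Since $\mathcal I^\ell$ is connected, $\phi$ has a constant sign $s(\ell)$ on schedules of length $\ell$.

**Step 2: a constant parity.** Call $\beta\in(0,\infty)$ *regular* if no two nonzero eigenvalues of $P_\beta$ are opposite. All but finitely many $\beta$ are regular, by Proposition 3.3(a) and (F2).

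For regular $\beta$, consider the $r$ eigenvalues of $\bar P_\beta$ of largest modulus, counted with multiplicity. They are nonzero, because $\bar P_\beta$ is diagonalizable of rank at least $r$. Let $\rho$ be their product, and let $j(\beta)$ be the number of negative ones.

Then $\rho$ is the only eigenvalue of $\Lambda^r\bar P_\beta$ of largest modulus, so $\rho^{-k}\Lambda^r\bar P_\beta^k$ tends to a nonzero projection $\Pi$. By Proposition 3.2, the vectors $a\Lambda^r\bar W'$ span $\Lambda^r\bar V$ as $W'$ ranges over schedules, and the vectors $(\Lambda^r\bar W'')b$ span its dual. We can therefore choose $W',W''$ with
$$\lim_{k\to\infty}\rho^{-k}\phi(W'P_\beta^kW'')=a(\Lambda^r\bar W')\,\Pi\,(\Lambda^r\bar W'')b\ne0.$$
It follows that $s(\ell+1)/s(\ell)=(-1)^{j(\beta)}$ for all large $\ell$. So the parity of $j(\beta)$ is the same for all regular $\beta$.

**Step 3: $j$ is constant.** Fix any $\beta_0\in(0,\infty)$, and let $\lambda>0$ be the $r$-th largest modulus of an eigenvalue of $\bar P_{\beta_0}$. For regular $\beta$ near $\beta_0$, the top $r$ eigenvalues consist of the continuations of all those of modulus greater than $\lambda$, and a fixed number of eigenvalues near $\pm\lambda$.

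Our curve avoids the set in (c), so one of $\pm\lambda$ has multiplicity at most one. Thus $j$ takes at most two consecutive values near $\beta_0$. By Step 2 it takes only one. Hence $j$ is constant.

**Step 4: the two ends disagree.** Letting $\beta\to0$ and using (3.4) gives $j\ge1$. The map $\bar P_\infty$ has $p=n-1-m$ positive eigenvalues, and its other eigenvalues are zero. If $r\le p$, letting $\beta\to\infty$ gives $j=0$. Therefore $r>p$.

In case (i) this is impossible, since a high power of $\bar P_\infty$ has rank $p$. In case (ii), large $\beta$ gives $r-j\ge p$. But for small $\beta$ the map $P_\beta$ has more than $m$ negative eigenvalues on $V$, and hence fewer than $p$ positive ones. This is again a contradiction. ∎

To reach $\pi$ we use Kalman's rank test [19]. For $G\in\mathbb R^\Omega$, define $\xi\in V$ by $\xi_x=w_x\sum_yw_y(G_x-G_y)$. In a fixed basis of $\bar V$, put
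$$\kappa(w,G)=\det\big(\xi,\ \xi\bar P(w),\ \dots,\ \xi\bar P(w)^{d-1}\big).$$

**Proposition 3.4.** *If $\kappa(e^{-\beta_fF},F)\ne0$, then for every distribution $\mu$ some schedule in $(0,\infty)$ has $\mu W=\pi$.*

*Proof.* Write $P=P_{\beta_f}$, and let primes denote $\beta$-derivatives at $\beta_f$. Stationarity gives $\pi P'=\pi'(I-P)$. The vector $\pi'$ is a nonzero multiple of $\xi$, taken at $w=e^{-\beta_fF}$ and $G=F$. Consider the map
$$(\beta_1,\dots,\beta_d)\longmapsto\mu P_{\beta_1}\cdots P_{\beta_d}-\pi\in\bar V.$$
At $\mu=\pi$ and $\beta_1=\dots=\beta_d=\beta_f$, its partial derivatives are $\pi'\bar P^{d-k}(I-\bar P)$. They form a basis, since $\kappa\ne0$ and $I-\bar P$ is invertible.

By the implicit function theorem, the map has a zero for every $\mu$ near $\pi$. One further step at $\beta_f$ removes the remaining error, which lies in $V_0$. Finally, $P$ is irreducible and $P(1,1)>0$, so waiting at $\beta_f$ brings any $\mu$ near $\pi$. ∎

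A multiple eigenvalue that is independent of $w$ could make $\kappa$ vanish identically. We rule this out by a condition on $Q$ alone.

**Definition 3.1.** (Resonant set.) *A nonempty set $C\subset\Omega$ is resonant if $Q(x,C)$ has the same value $\lambda\in(0,1)$ for all $x\in C$, and the rank of the block $Q_{C\times C^c}$ is less than the number of connected components of $C$.*

**Proposition 3.5.** *If some $\lambda\in(0,1)$ is an eigenvalue of $P(w)$ for all $w$, then there is a resonant set.*

*Proof.* On a ball where $A(w,\lambda)$ has constant rank, choose a smooth nonzero $f=f(w)\in E_\lambda$. Passing to a smaller ball, we may assume that its support $C$ is constant.

Differentiate $Af=0$ in $w_y$ and pair with $f$. This gives $q_y(f)=0$ for all $y$. Let $\dot f=\partial f/\partial w_z$ for any $z$. Differentiating again gives $q_y(f,\dot f)=0$ for the associated bilinear forms. Therefore
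$$\sum_yw_yq_y(\dot f)=\dot f^{\,T}A\dot f=-q_z(f,\dot f)=0.\tag{3.5}$$

If $y\notin C$, then $q_y(f)=0$ shows that no lower neighbor of $y$ is in $C$. So $q_y(\dot f)=0$. If $y\in C$, put $g=\dot f-(\dot f_y/f_y)f$. Then $g_y=0$ and
$$q_y(\dot f)=q_y(g)=\sum_{x<y}Q(x,y)g_x^2\ge0.$$
By (3.5) all these sums vanish. Hence $f_x/f_y$ is independent of $w$ for neighbors $x,y\in C$.

For $x\in C$, row $x$ of $Af=0$ reads
$$\sum_{y>x}w_yQ(x,y)\Big(1-\frac{f_y}{f_x}\Big)+w_x\Big[\sum_{y<x}Q(x,y)\Big(1-\frac{f_y}{f_x}\Big)-(1-\lambda)\Big]=0.$$
The coefficients of the $w$'s are constants, so they all vanish. Thus $f$ is constant on each component of $C$, and $Q(x,C^c)=1-\lambda$.

The rows outside $C$ say that $\mu=(w_xf_x)_{x\in C}$ lies in the left kernel $U$ of $Q_{C\times C^c}$. Let $C$ have $k$ components, and choose a state $x_i$ in each. For the other states $x$ of that component, $\mu_x/\mu_{x_i}=w_x/w_{x_i}$. These $|C|-k$ ratios fill an open set, and they are smooth functions of the direction of $\mu$. Hence $\dim U-1\ge|C|-k$, which says that the rank is less than $k$. ∎

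**Theorem 3.2.** (Exact annealing.) *If $Q$ satisfies (3.4) and has no resonant set, then almost every $F$ has an exact schedule.*

*Proof.* By Propositions 3.1 and 3.5, for almost every $w$ no element of $H$ is an eigenvalue of $\bar P(w)$. By Proposition 3.3(b), $\bar P(w)$ then has simple spectrum, and hence a cyclic vector, for almost every $w$. As $G$ varies, $\xi$ ranges over $V$, so $\kappa\not\equiv0$.

By (F2), the analytic function $F\mapsto\kappa(e^{-\beta_fF},F)$ is not identically zero. It is therefore nonzero almost everywhere. Theorem 3.1 sends all initial distributions to one distribution $\mu$, and Proposition 3.4 sends $\mu$ to $\pi$. ∎

**Note:** Laziness destroys the phenomenon. If instead $Q(x,x)\ge q>1/2$ for all $x$, then $\|\mu P_\beta\|_1\ge(2q-1)\|\mu\|_1$, and no schedule is exact.

## 4. Application to Client-Server Assignment

### 4.1. Problem formulation

An assignment of $M$ users to $N\ge2$ servers is a point of $\Omega=\{1,\dots,N\}^M$. Algorithm 2 of [3] proposes to move a uniformly chosen user to a uniformly chosen different server. The eigenvalues of this proposal are $1-kN/(M(N-1))$ for $0\le k\le M$. So (3.4) says that $M(N-2)<N$. For $M\ge3$ this holds precisely when $N=2$.

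### 4.2. Two servers

We identify $\Omega$ with the hypercube $\{0,1\}^M$.

**Claim 4.1.** *The hypercube has no resonant set.*

*Proof.* Let $\Gamma=MQ$ be the adjacency matrix, with eigenvalues $M-2j$. Suppose that $C$ is resonant, with $k$ components. It induces a $t$-regular graph with $0<t<M$.

By the rank condition, some nonzero combination of the indicators of the components lies in the left kernel $U$ of $\Gamma_{C\times C^c}$. It is an eigenvector of $\Gamma$ with eigenvalue $t$. Hence $M-t$ is even, and $M\ge t+2$.

**Case 1: $t\ge2$.** A subgraph of a cube with minimum degree $t$ has at least $2^t$ vertices, as one sees by splitting along a coordinate and using induction. So $|C|\ge2^tk$.

Sort the $|C|(M-t)$ edges leaving $C$ into $2M$ classes, by coordinate and direction. The edges of one class index an identity submatrix of $\Gamma_{C\times C^c}$. The rank is therefore at least
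$$\frac{|C|(M-t)}{2M}\ge\frac{2^tk}{t+2}\ge k,$$
a contradiction.

**Case 2: $t=1$.** Now $C$ is an induced matching, $|C|=2k$, and $M\ge3$ is odd. The space $U$ is the direct sum of its parts $U_0,U_1$ supported on even and odd states.

Let $\mu\in U_0$. Then $\mu\Gamma$ is $\mu$ moved across the matching, so $\|\mu\Gamma\|_2=\|\mu\|_2$. All eigenvalues of $\Gamma$ are odd integers, so this forces $\mu\Gamma^2=\mu$. Thus $f=\mu+\mu\Gamma$ satisfies $f\Gamma=f$.

Fix an even $y\in C$, matched along coordinate $i$. Sum $f$ over coordinate $i$ to obtain a function $g$ on the $(M-1)$-cube. It lies in the kernel of that cube's adjacency matrix, and it equals $2\mu_y$ at the image of $y$. This kernel has dimension $\binom{M-1}{(M-1)/2}\le2^{M-2}$. By symmetry, the orthogonal projection onto it has diagonal entries at most $1/2$. Hence
$$4\mu_y^2\le\tfrac12\|g\|_2^2\le\|f\|_2^2=2\|\mu\|_2^2.$$
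So the projection onto $U_0$ also has diagonal entries at most $1/2$. Taking its trace gives $\dim U_0\le k/2$. The same holds for $U_1$. The rank is thus at least $2k-k=k$, a contradiction. ∎

**Theorem 4.1.** *Let $N=2$. For every $M$, every final temperature and almost every $F$, there is an exact schedule. Consequently*
$$\sup_{\epsilon>0}K_{\rm opt}(\epsilon)<\infty.$$
*If fewer than a quarter of the states are local maxima, all its temperatures can be taken positive and finite. Any exact schedule of that kind has at least $2^{M-1}$ steps.*

*Proof.* The hypercube is bipartite, and $Q$ has $\sum_{j>M/2}\binom Mj\ge2^{M-2}$ negative eigenvalues. Apply Claim 4.1 and Theorems 3.1 and 3.2. The steering in Proposition 3.4 uses only positive finite temperatures. ∎

In particular, any given cost function almost surely acquires an exact schedule when arbitrarily small independent noise with a density is added to its values.

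**Note:** "Almost every" cannot be replaced by "every". For $F_0(x)=\sum_ux_u$, the matrix $P_\beta$ maps the function $x_1$ to $(1-(1+e^{-\beta})/M)x_1$ plus a constant. So $\tau(W)\ge(1-2/M)^K>0$ when $M\ge3$. By compactness, the length of a shortest exact schedule tends to infinity as $F\to F_0$. No upper bound depending only on $M$ is therefore possible.

**Theorem 4.2.** (Reheating is needed.) *Let $N=2$ and $M\ge3$. For all $F$ near $F_0(x)=\sum_ux_u$, we have $K_{\rm cool}(\epsilon)=\Theta(\log(1/\epsilon))$.*

*Proof.* The constant schedule gives the upper bound. Let $z(\beta)$ be the algebraic multiplicity of the eigenvalue $0$ of $P_\beta$. We first show that, for $F$ near $F_0$,
$$\sum_{\beta\in[0,\infty]}z(\beta)\le\sum_{j\ge M/2}\binom Mj<2^M-1=\dim V.\tag{4.1}$$

For $F_0$ the eigenvalues are $1-j(1+e^{-\beta})/M$, with multiplicities $\binom Mj$. Choose $b$ so that all but one exceed $1/(2M)$ on $[b,\infty]$. For $F$ near $F_0$, all but one are still positive there. The last is negative for finite $\beta$, because the symmetric matrix $\operatorname{diag}(\pi_\beta)P_\beta$ has a zero diagonal entry in a nonzero row. So $[b,\infty]$ contributes one to the sum.

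On $[0,b]$, $z(\beta)$ is at most the order of vanishing of the entire function $\det P(e^{-\beta F})$. By Rouché's theorem, these orders add up to at most $\sum_{M/2\le j<M}\binom Mj$ for $F$ near $F_0$. This proves (4.1).

Fix such an $F$. For each $\beta_0\in[0,\infty]$, write $V=V'\oplus V''$, where $P_{\beta_0}$ is invertible on $V'$ and nilpotent on $V''$. Then $\dim V''=z(\beta_0)$. Choose the norm on $V''$ so that the nilpotent part is small. Observation 2.2, with $D=P_{\beta_0}$, gives an interval around $\beta_0$ and a constant $c>0$ such that
$$\|\mu W\|_1\ge c^k\|\mu\|_1$$
for all $\mu\in V'$ and all schedules $W$ of length $k\ge1$ in that interval.

Cover $[0,\infty]$ by finitely many such intervals with distinct centers, and take the least $c$. A cooling schedule splits into consecutive blocks lying in distinct intervals. Require the image of $\mu\in V$ at the start of each block to lie in the space $V'$ of that block. By (4.1), these are fewer than $\dim V$ linear conditions, so some $\mu\ne0$ satisfies them. Hence $\tau(W)\ge c^K$, and Observation 2.1 gives the lower bound. ∎

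### 4.3. Three or more servers

**Theorem 4.3.** *Let $M,N\ge3$. For all $F$ near $F_0(x)=\sum_ux_u$, we have $K_{\rm opt}(\epsilon)=\Theta(\log(1/\epsilon))$. Thus, for $M\ge3$, almost every cost function has an exact schedule if and only if $N=2$.*

*Proof.* Under $F_0$, a step chooses a user and applies the matrix $p$ with off-diagonal entries $p(i,j)=e^{-\beta(j-i)_+}/(N-1)$. We use the triangular form of this independence sampler, known from [20]. Put $\gamma_0=0$ and
$$\gamma_j=\frac1{N-1}\sum_{i=1}^Ne^{-\beta(i-j)_+}\qquad(1\le j<N).$$
If $\mu$ has sum zero and is supported on $\{j,\dots,N\}$, then the same is true of $\mu p$, and $(\mu p)_j=(1-\gamma_j)\mu_j$. So $p$ is triangular in the basis formed by the uniform distribution $v_0$ and the vectors $v_j=\delta_j-\delta_N$. At $\beta=0$ it is diagonal.

The products $v_{j_1}\otimes\dots\otimes v_{j_M}$, with indices not all zero, form a basis of $V$. In this basis $P_\beta$ is triangular, and its diagonal part $D$ has entries $1-\frac1M\sum_u\gamma_{j_u}$. Let $V'$ be spanned by the basis vectors with $\sum_uj_u=1$, and $V''$ by the others. On $V'$ the diagonal entry is $a=1-\gamma_1/M\ge1/2$.

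Put $g=(1-e^{-\beta})/(M(N-1))$. Then $\gamma_1\ge Mg$, and $\gamma_1+Mg\le\gamma_j\le N/(N-1)$ for $j\ge2$. So the diagonal entries on $V''$ lie between $-1/(N-1)$ and $a-g$. Since $M(N-2)\ge N$,
$$a-g\ge1-\frac N{M(N-1)}\ge\frac1{N-1}.$$
All these entries therefore have modulus at most $a'=a-g$.

The off-diagonal entries are polynomials in $e^{-\beta}$ that vanish at $\beta=0$, so they are $O(g)$. By triangularity, a fixed rescaling of the basis makes the off-diagonal part at most $g/4$ in the operator norm of the maximum norm.

Now perturb $F_0$. For cost differences $\Delta,\Delta_0\ge1/2$,
$$|e^{-\beta\Delta}-e^{-\beta\Delta_0}|\le|\Delta-\Delta_0|\,\beta e^{-\beta/2}\le|\Delta-\Delta_0|(1-e^{-\beta}).$$
So for $F$ near $F_0$ we have $\|P_\beta-D\|\le g/2$ for all $\beta\in[0,\infty]$. By Observation 2.2, every schedule of length $K$ satisfies $|\mu W|\ge4^{-K}|\mu|$ for $\mu\in V'$. Observation 2.1 gives the lower bound, and the constant schedule gives the upper bound. ∎

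## 5. Example

The instance simulated in [3] has two servers and four users $a,b,c,d$. The edges $ab$, $ac$, $bd$ have weights $0.4183$, $0.0892$, $0.4924$. We take the load of a server to be the total weight of the edges meeting its users, so that the two loads add up to the total load of [3]. With the equal coefficients used there, the cost is $\frac34$ of the larger load plus $\frac14$ of the smaller.

The cost does not depend on the names of the servers, so we follow the unordered partition of the users. This is again an SA chain. Its graph is $K_{4,4}$, with the partitions into even parts on one side and those into odd parts on the other. In the table, $g=4F-2.9997$ and $y(x)$ is the highest neighbor of $x$.

| $x$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| one part | $\emptyset$ | $c$ | $ac$ | $d$ | $a$ | $ab$ | $b$ | $ad$ |
| $g_x$ | 0 | .0892 | .2399 | .4924 | .5075 | .5816 | .9107 | .9999 |
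| $y(x)$ | 7 | 8 | 7 | 8 | 8 | 7 | 8 | |
| $g_{y(x)}-g_x$ | .9107 | .9107 | .6708 | .5075 | .4924 | .3291 | .0892 | |

**Theorem 5.1.** *For this chain, the three-step schedule $\beta=0,\infty,0$ has $\tau(W)=0$. For all but finitely many final temperatures it extends to an exact schedule.*

*Proof.* Let $\sigma$ be the column vector equal to $\pm1$ on the two sides. Then $P_0=Q=\frac18(\mathbf 1\mathbf 1^T-\sigma\sigma^T)$. There are 16 edges, so $\sum_xh_x=4$ and
$$\sigma^TP_\infty\sigma=\sum_x(2h_x-1)=0.$$
Thus $VQP_\infty Q=0$.

By Proposition 3.4 and (F2), it remains to show that the exponential sum $\beta\mapsto\kappa(e^{-\beta F},F)$ is not identically zero. Here $V_0=0$, and the left eigenspaces of $P(w)$ are orthogonal for the weights $1/w_x$. So $\kappa(w,F)\ne0$ if the spectrum is simple and every left eigenvector $\mu\in V$ has $\sum_x\mu_xF(x)\ne0$.

We check this at large negative $\beta$, by taking $w=e^{sg}$ with $s\to\infty$. The matrix $L=P(w)-P_\infty$ is upper triangular. Its diagonal entries are $-D_x$, with $D_x$ as in (3.3) and $D_8=0$. The table gives $D_{x+1}=o(D_x)$ for $x\ge2$, and
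$$D_1\sim D_2,\qquad D_1-D_2\sim\tfrac14e^{.5075s},\qquad L(1,2)=\tfrac14e^{.0892s}.$$
For $x\le7$, the left eigenvector of $L$ for $-D_x$ vanishes below $x$ and satisfies
$$\mu_x=1,\qquad\mu_y=-\frac{\sum_{x\le z<y}\mu_zL(z,y)}{D_x-D_y}\quad(y>x).$$
By induction on $y$, it tends to $\delta_x-\delta_{y(x)}$. These seven limits form a basis of $V$.

In the eigenbasis of $L$, therefore, $P(w)$ is a bounded perturbation of a diagonal matrix whose gaps tend to infinity. For large $s$ its spectrum is simple, and its eigenvectors have the same limits. Since $F(x)\ne F(y(x))$, the required condition holds. ∎

Naming the two servers by a fair coin turns the exact partition into an exact Gibbs sample of the assignment.

## 6. Conclusion

The adiabatic time of simulated annealing need not diverge as the error tends to zero. With two servers and almost every cost function, temperature changes alone erase the initial state and produce the Gibbs distribution in finitely many steps. This can fail if reheating is forbidden, if the proposal is lazy, or if there is a third server.

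The load-balancing objectives of [3] form a null set among all cost functions. Our results cover them after an arbitrarily small random perturbation, and cover the instance of Section 5 without one. Whether almost every choice of communication weights admits an exact schedule for the partition of the users remains open.
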